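# The Exact Communication Threshold of Sparse Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse decentralized federated learning (SDFL) restricts a shared $n$-dimensional model to $s$ nonzero entries in order to save communication. We determine when this saving is compatible with a good model. The average loss is smooth and strongly convex, and the nodes may return $k\ge s$ nonzero entries. We give an explicit function $\alpha^*(k/s)$ with two properties. First, $O(s\log(en/s))$ bits per link suffice to obtain the fraction $\alpha^*$ of the loss reduction of the best $s$-sparse model. Second, if $\alpha^*<1$, every larger fraction requires $(n/s)^{\Omega(s)}$ bits. The lower bound is unconditional and allows unlimited interaction and local computation. Both bounds hold for every connected graph, all local curvatures and every pattern of data replication. The threshold is governed by the condition number that remains when the excess curvature of the data held by a single node is discarded. This number can be arbitrarily smaller than the condition number itself.

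## I. Introduction

Federated learning trains one model on data that stay with many nodes [2]. In decentralized federated learning (DFL) the nodes exchange messages over a graph, without a server [3]. Messages normally grow with the dimension $n$ of the model. Sha, Zhou, Kong and Li [1] therefore proposed SDFL, in which the model must be $s$-sparse. Their algorithm, CEPS, transmits sparse models by one-bit compressive sensing (1BCS).

Short messages are useful only if few of them lead to a good model. The analysis in [1] assumes exact decoding and bounds the average gradient up to a projection error that need not vanish. It does not compare the learned model with the best sparse one. We study the question this leaves open: *how good a sparse model can a network learn with few bits?*

**Table I.** Guarantees relative to the best $s$-sparse model. Here $\kappa$ is the condition number, and the gain is the reduction of the loss.

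| Method | Limited resource | Output sparsity | Guarantee | Lower bound for all methods |
|---|---|---|---|---|
| Hard thresholding [6] | Time | $O(\kappa^2s)$ | Full gain | See next row |
| Adaptive regularization [7], [8] | Time | $O(\kappa s)$ | Full gain | Conditional, exponent of $\kappa$ [9] |
| CEPS [1] | Bits | $s$ | Gradient bound with an error floor | None |
| This paper | Bits | Any $k\ge s$ | Fraction $\alpha^*(k/s)$ of the gain | Unconditional, exact fraction |

### A. Prior Arts

*1) Sparse learning over networks:* Distributed hard thresholding has been analyzed for compressive sensing [4] and for quantile regression [5]. Like [1], these works study particular algorithms and do not determine what an arbitrary protocol can achieve.

*2) Sparse optimization on one machine:* Greedy selection with $s$ entries attains the fraction $1-e^{-1/\kappa}$ of the optimal gain [10]. The full gain is attained with $O(\kappa^2s)$ entries by hard thresholding [6], and with $O(\kappa s)$ entries by the methods of Axiotis and Sviridenko [7], [8]. Lin, Mirrokni and Woodruff [9] exclude $O(\kappa^{1-\gamma}s)$ entries in polynomial time, for every $\gamma>0$, under a small-set expansion hypothesis. Relaxation followed by sparsification is studied for ridge regression in [11]. These results concern running time. Computational hardness gives no bound on communication.

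*3) Communication complexity:* Without a sparsity constraint, well-conditioned problems can be solved with a number of bits nearly linear in $n$ [12]. Sparse statistical estimation can require a linear number of bits [13], while norm constraints can make a logarithmic number sufficient [14]. Exponential lower bounds are known for combinatorial auctions and public projects [15], [16].

### B. Our contribution

We determine the trade-off between sparsity, accuracy and communication in SDFL.

- *An exact threshold.* Theorems 1 and 2 show that the cost jumps from $O(s\log(en/s))$ to $(n/s)^{\Omega(s)}$ bits across the curve $\alpha^*$ defined in (3).
- *The role of the network.* The curve depends on the placement of the data through one number, the largest share of the excess curvature that a single node holds. For $m$ equally conditioned nodes without replication, the best fraction at $k=s$ is exactly $m/(1+(m-1)\kappa)$.
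- *A limit on the premise of SDFL.* For two such nodes and any $\kappa>1$, solving SDFL to a small constant accuracy takes $(n/s)^{\Omega(s)}$ bits. The constraint can thus make learning far more expensive than dense DFL. A constant-factor relaxation, which we compute exactly, restores the intended saving.
- *An optimal one-bit method.* Our algorithm attains $\alpha^*$ without assuming exact decoding. Without replication, its cost has the optimal order in $s$ and $n$ (Theorem 3).

Several ingredients are borrowed. We use conditional gradient steps [17] and sparsification by sampling, which goes back to Maurey (see [18]). The measurements are the periodic ones of [19]. They are paired with a cosine as in [20] and averaged as in [21]. Encoding disjointness in an exponentially large set family follows [15], [16]. The hard instances of [9] also combine an all-ones linear term with a planted direction of low curvature.

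The new steps are a rounding rule and a family of losses that match exactly (Lemmas 3 and 5), and a disjointness bound for arbitrarily overlapping inputs (Lemma 6).

### C. Organization

Section II defines the model, and Section III develops the algorithm. Section IV states the theorems, Section V evaluates them on examples, and Section VI concludes. All proofs are in the Appendix.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|\mathbf w\|_0$ for the number of nonzero entries of $\mathbf w$. The norm $\|\mathbf w\|_{(s)}$ is the Euclidean norm of the $s$ entries of largest magnitude. For $S\subseteq[n]:=\{1,\dots,n\}$, let $\mathbf 1_S$ be its indicator vector and $\mathbf w(S):=\langle\mathbf 1_S,\mathbf w\rangle$. Finally, $\mathbf 1:=\mathbf 1_{[n]}$ and
$$\Omega_R:=\{\mathbf w\in\mathbb R^n:\|\mathbf w\|_0\le s,\ \|\mathbf w\|\le R\}.$$

### B. Sparse DFL

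The nodes $V=[m]$, $m\ge2$, form a connected graph. Node $i$ has a differentiable loss $f_i$. After eliminating the consensus constraints, the problem of [1] is
$$\min_{\|\mathbf w\|_0\le s}\ f(\mathbf w):=\frac1m\sum_{i\in V}f_i(\mathbf w).\tag{SDFL}$$

We also allow replicated data. Node $i$ knows $f_j$ for all $j$ in a given set $H_i\ni i$. The setting of [1] is $H_i=\{i\}$, which we call *no replication*.

**Assumption 1.** There are real numbers $\mu_i\le\ell_i$ such that, for all $\mathbf v,\mathbf w$,
$$\tfrac{\mu_i}2\|\mathbf w-\mathbf v\|^2\le f_i(\mathbf w)-f_i(\mathbf v)-\langle\nabla f_i(\mathbf v),\mathbf w-\mathbf v\rangle\le\tfrac{\ell_i}2\|\mathbf w-\mathbf v\|^2,$$
and $\mu:=\frac1m\sum_i\mu_i>0$. We put $\ell:=\frac1m\sum_i\ell_i$ and $\kappa:=\ell/\mu$.

**Assumption 2.** $\|\nabla f_i(\mathbf 0)-\nabla f(\mathbf 0)\|\le\zeta$ for all $i$.

**Assumption 3.** Problem (SDFL) has a minimizer $\mathbf w^*$ with $\|\mathbf w^*\|\le R$.

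Individual losses may be nonconvex. An instance satisfying the three assumptions is *admissible*. The parameters and the sets $H_i$ are public. The optimal *gain* is $\Delta:=f(\mathbf 0)-f(\mathbf w^*)$. Since $\langle\nabla f(\mathbf w^*),\mathbf w^*\rangle=0$, strong convexity gives
$$\Delta\ge\tfrac\mu2\|\mathbf w^*\|^2.\tag{1}$$

### C. Protocols

In a protocol, the nodes share random coins, compute without limit, and write bits on a board that all can read. The board and the coins determine who writes next. The *cost* is the largest number of bits written on an admissible instance. A protocol on a graph whose schedule is public is a special case, so our lower bounds hold for every graph.

**Definition 1.** Fix an integer $k\ge s$. A protocol returns an *$(\alpha,\varepsilon)$-solution* if, on every admissible instance, all nodes output the same vector $\mathbf z$ with $\|\mathbf z\|_0\le k$ and
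$$\mathbb E[f(\mathbf 0)-f(\mathbf z)]\ge\alpha\Delta-\varepsilon\mu R^2 .$$

For $\alpha=1$ this reads $\mathbb Ef(\mathbf z)\le f(\mathbf w^*)+\varepsilon\mu R^2$. By (1), the additive term is at most $2\varepsilon\Delta$ when $R=\|\mathbf w^*\|$.

### D. The Threshold Curve

Define the *excess curvature* of a set $A\subseteq V$, and two derived quantities, by
$$\omega(A):=\frac1{m\mu}\sum_{j\in A}(\ell_j-\mu_j),\qquad\theta:=\max_{i\in V}\omega(H_i),\qquad\kappa_*:=\kappa-\theta.\tag{2}$$
Since $\omega(V)=\kappa-1$, we have $1\le\kappa_*\le\kappa$. For $\rho\in[0,1]$ and $r\ge0$, let
$$\psi(\rho):=\frac{\rho}{\kappa-\theta\rho},\qquad\Psi(r):=\frac{\lfloor r\rfloor}{\kappa_*}+\psi(r-\lfloor r\rfloor),\qquad\alpha^*(r):=\min\{1,\Psi(r)\}.\tag{3}$$
The function $\psi$ is increasing and convex, with $\psi(0)=0$ and $\psi(1)=1/\kappa_*$.

## III. SDFL via Resampling

### A. Algorithm Design

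Number the nodes so that $\omega(H_1)=\theta$, and put $U:=V\setminus H_1$. The function
$$g_i(\mathbf w):=f_i(\mathbf w)-f_i(\mathbf 0)-\tfrac{\mu_i}2\|\mathbf w\|^2$$
is convex and $(\ell_i-\mu_i)$-smooth. We split the loss as
$$f(\mathbf w)-f(\mathbf 0)=h(\mathbf w)+\tfrac\mu2\|\mathbf w\|^2+g(\mathbf w),\qquad h:=\frac1m\sum_{i\in H_1}g_i,\quad g:=\frac1m\sum_{i\in U}g_i .\tag{4}$$
Node 1 knows $h$. The unknown part $g$ is $(\kappa_*-1)\mu$-smooth.

We relax (SDFL) to a problem over probability distributions $P$ on $\Omega_R$, with objective
$$F(P):=\mathbb E_{\mathbf y\sim P}\big[h(\mathbf y)+\tfrac\mu2\|\mathbf y\|^2\big]+g\big(\mathbb E_{\mathbf y\sim P}\,\mathbf y\big).$$
This objective is convex in $P$, and the other nodes enter only through the mean of $P$. The point mass at $\mathbf w^*$ has value $-\Delta$. Algorithm 1 approximately minimizes $F$ and then rounds the resulting distribution.

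For $\varepsilon\in(0,1)$, the parameters are
$$\Lambda:=\mu R+2\zeta+R\max_{i\in U}(\ell_i-\mu_i),\qquad\Gamma:=\frac{\Lambda}{\varepsilon\mu R},$$
$$T:=\lceil40\kappa_*/\varepsilon\rceil,\qquad M:=2\Lambda\sqrt\Gamma,\qquad d:=\lceil2^{14}\Gamma^3s\ln(en/s)\rceil.\tag{5}$$
If $U=\emptyset$, the maximum is read as $0$ and every $\mathbf v^t$ below is $\mathbf 0$.

> **Algorithm 1: Resampled one-bit sparse learning**
>
> Set $\hat{\mathbf x}^0=\mathbf 0$. For $t=0,\dots,T-1$, with $\gamma_t=2/(t+2)$:
>
> 1. Node 1 obtains an estimate $\mathbf v^t$ of $\nabla g(\hat{\mathbf x}^t)$ from Algorithm 2.
> 2. Node 1 computes $\mathbf y^t\in\arg\min_{\mathbf y\in\Omega_R}\ h(\mathbf y)+\frac\mu2\|\mathbf y\|^2+\langle\mathbf v^t,\mathbf y\rangle$.
> 3. Node 1 rounds the entries of $\mathbf y^t$ toward zero to multiples of $R/(T\sqrt s)$ and broadcasts the result $\hat{\mathbf y}^t$.
> 4. Every node sets $\hat{\mathbf x}^{t+1}=(1-\gamma_t)\hat{\mathbf x}^t+\gamma_t\hat{\mathbf y}^t$.
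>
> Let $P^T$ give mass $2(t+1)/(T(T+1))$ to $\mathbf y^t$. Node 1 draws $\tilde{\mathbf z}$ from $P^T$ by rule (6). It rounds each entry without bias to an adjacent multiple of $R\sqrt{\varepsilon/(\kappa k)}$, leaving zeros unchanged, and broadcasts the result $\mathbf z$.

The rounding rule for a distribution $P$ is as follows. Write $r=k/s=q+\rho$ with $q=\lfloor r\rfloor\ge1$, and draw $\mathbf y_0,\mathbf y_1,\dots,\mathbf y_q$ independently from $P$.

Form $\tilde{\mathbf y}_0$ from $\mathbf y_0$ in two steps. First, keep the entries that lie in $\operatorname{supp}\mathbf y_1$. Second, place the other nonzero entries in $s$ slots, at most one per slot, and choose $\rho s=k-qs$ slots uniformly at random. Entries in chosen slots are divided by $\rho$, and those in the remaining slots are deleted. Then set
$$\tilde{\mathbf z}:=a\sum_{j=1}^q\mathbf y_j+b\,\tilde{\mathbf y}_0,\qquad(a,b):=\frac{\alpha^*(r)}{\Psi(r)}\big(\psi(1),\psi(\rho)\big).\tag{6}$$
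If $\rho=0$, the last term is omitted. In every case $\|\tilde{\mathbf z}\|_0\le k$.

### B. One-bit Compressive Sensing

The local gradients may be dense and arbitrarily long. They are, however, within distance $\Lambda$ of $\mathbf u_0:=\nabla f_1(\mathbf 0)$, which node 1 knows. Periodic measurements exploit this even though the senders do not know $\mathbf u_0$.

> **Algorithm 2: One-bit estimate of $\nabla g(\hat{\mathbf x})$**
>
> 1. For $p=1,\dots,d$, use fresh shared coins to draw independently $i_p$ uniform on $U$, $\boldsymbol\phi_p\sim\mathcal N(\mathbf 0,\mathbf I)$, and $\xi_p$ uniform on $[0,2\pi)$.
> 2. Node $i_p$ sends the bit $c_p=\operatorname{sign}\sin\big(\langle\boldsymbol\phi_p,\nabla g_{i_p}(\hat{\mathbf x})\rangle/M+\xi_p\big)$.
> 3. Node 1 sets $Z_p=\frac\pi2c_p\cos(\langle\boldsymbol\phi_p,\mathbf u_0\rangle/M+\xi_p)$ and returns
> $$\mathbf v=\frac{|U|}m\Big(\mathbf u_0+\frac Md\sum_{p=1}^dZ_p\boldsymbol\phi_p\Big).$$

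### C. Communication Efficiency

On a graph, all messages are routed along a spanning tree rooted at node 1. Every bit crosses every link at most once. The load on each link is therefore at most the cost of the protocol, whatever the topology.

### D. Computational Cost

Step 2 of Algorithm 1 is a sparse problem on the data of one node, and it may take exponential time. The algorithm and its proof remain valid when $H_1$ is replaced by any subset $H$ and $\theta$ by $\omega(H)$. For $H=\emptyset$, Step 2 keeps the $s$ largest entries of $-\mathbf v^t/\mu$ and projects onto the ball of radius $R$. This polynomial-time variant attains the fraction $\min\{1,r/\kappa\}$.

## IV. Theoretical Analysis

Throughout, $\varepsilon\in(0,1)$, $k\ge s$, $r=k/s$ and $\alpha^*=\alpha^*(r)$.

### A. Convergence Analysis

**Theorem 1.** Under Assumptions 1–3, Algorithm 1 returns an $(\alpha^*,\varepsilon)$-solution. For $k\le\lceil\kappa_*\rceil s$, its cost and its load on each link are
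$$O\Big(\frac{\kappa_*\Gamma^3}{\varepsilon}\ s\log\frac{e\kappa n}{\varepsilon s}\Big).$$

*Proof.* See Appendices B and C. ∎

Larger values of $k$ are never needed, because $\alpha^*(\lceil\kappa_*\rceil)=1$.

### B. Communication Lower Bounds

**Theorem 2.** Fix any parameters $(\mu_i,\ell_i,H_i)_{i\in V}$, $\zeta\ge0$ and $R>0$, and suppose that $\alpha^*<1$. There is a constant $c>0$, depending only on $\kappa,\varepsilon,m$, with the following property. If $n\ge s/c$, every protocol that returns an $(\alpha^*+4\varepsilon,\varepsilon)$-solution has cost at least
$$(n/s)^{cs}.$$
Moreover:

1. Without replication, the bound holds with $c$ independent of $m$, for all $m\le(n/s)^{cs}$.
2. A protocol that is only required to work for quadratic losses still has cost at least $(n/s)^c$. Without replication, its cost is at least $cn/s$.

*Proof.* See Appendices B and D. ∎

When all nodes have the same $(\mu_i,\ell_i)$, the instances behind the bound $(n/s)^{cs}$ satisfy $\|\nabla f_i(\mathbf w)-\nabla f(\mathbf w)\|\le2\ell R$ at every $\mathbf w$. They therefore meet the smoothness and heterogeneity assumptions of [1].

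**Corollary 1.** Let $\nu:=\kappa_*-\lfloor\kappa_*\rfloor$ and
$$r^*:=\lfloor\kappa_*\rfloor+\frac{\kappa\nu}{\kappa_*+\theta\nu}\ \in\ \big[\kappa_*,\lceil\kappa_*\rceil\big].$$
Hold $r$ and all parameters other than $n,s,k$ fixed.

- If $r\ge r^*$, then for every fixed $\varepsilon$, $O(s\log(en/s))$ bits suffice to obtain $\mathbb Ef(\mathbf z)\le f(\mathbf w^*)+\varepsilon\mu R^2$.
- If $r<r^*$ and $\varepsilon\le(1-\alpha^*)/4$, the same guarantee requires $(n/s)^{\Omega(s)}$ bits for large $n/s$.

*Proof.* The function $\Psi$ is strictly increasing, and $\Psi(r^*)=1$ by (3). Apply Theorems 1 and 2. ∎

The cost on the easy side also has the right order.

**Theorem 3.** Suppose that there is no replication, $\zeta\ge\mu R$ and $k\le2\kappa s$. There is $c=c(\kappa,\varepsilon)>0$ such that, for $n\ge s/c$, every protocol that returns a $(4\varepsilon,\varepsilon)$-solution has cost at least $cs\log(n/s)$.

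*Proof.* See Appendix E. ∎

## V. Numerical Examples

Table II evaluates (2), (3) and Corollary 1. Its entries are exact values, not simulation results.

**Table II.** Best fraction at $k=s$, and the relaxation needed for the full gain.

| Network | $\kappa$ | $\kappa_*$ | $\alpha^*(1)$ | $r^*$ |
|---|---|---|---|---|
| 2 equally conditioned nodes | 2 | 3/2 | 2/3 | 11/7 |
| 2 equally conditioned nodes | 3 | 2 | 1/2 | 2 |
| 10 equally conditioned nodes | 11 | 10 | 1/10 | 10 |
| The same on a ring, each node also holding its neighbours' data | 11 | 8 | 1/8 | 8 |
| 2 nodes, $\mu_1=\mu_2=1$, $\ell_1=1997$, $\ell_2=3$ | 1000 | 2 | 1/2 | 2 |

The fourth row would be the same if only one node held three losses and every other node held one. The last row shows that $\kappa$ alone does not control the threshold: the value $r^*=2$ persists as $\ell_1\to\infty$.

## VI. Conclusion

A sparsity constraint lets a network learn with $O(s\log(en/s))$ bits exactly up to the curve $\alpha^*$. Beyond it, $(n/s)^{\Omega(s)}$ bits are necessary. The results are worst-case statements, and we have not optimized the dependence on $\varepsilon$ and $\kappa$. The lower bounds apply in particular to private protocols, but Algorithm 1 comes with no privacy guarantee.

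## Appendix

### A. Basic Inequalities

If $u$ is $L$-smooth and $\mathbf X$ is a random vector, then
$$\mathbb Eu(\mathbf X)\le u(\mathbb E\mathbf X)+\tfrac L2\mathbb E\|\mathbf X-\mathbb E\mathbf X\|^2.\tag{7}$$

If $u$ is convex with $u(\mathbf 0)=0$, and the weights $a_j\ge0$ satisfy $\sum_ja_j\le1$, then
$$u\Big(\sum_ja_j\mathbf y_j\Big)\le\sum_ja_ju(\mathbf y_j).\tag{8}$$

For $\boldsymbol\phi\sim\mathcal N(\mathbf 0,\mathbf I)$, summing over supports gives $\mathbb E\exp(\|\boldsymbol\phi\|_{(s)}^2/4)\le\binom ns2^{s/2}$. By Jensen's inequality,
$$\mathbb E\|\boldsymbol\phi\|_{(s)}\le\sqrt{6s\ln(en/s)}.\tag{9}$$

For $k\ge s$ and $Q\ge1$, the number of $k$-sparse vectors in $\mathbb Z^n$ with $\ell_1$-norm at most $Qk$ is at most
$$(en/s)^k\,(2e(Q+1))^k.\tag{10}$$

We also use two published lower bounds. Both concern protocols with a shared board, shared coins and error probability at most $1/3$.

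**Fact 1** ([22], [23]). Each of $m$ players holds a subset of $[N]$. Distinguishing pairwise disjoint sets from sets with an element common to all of them requires $\Omega(N/m)$ bits.

**Fact 2** ([24]; see also [25]). Fix $p\ge2$. There are $p$ subsets of $[D]$, and player $j$ sees all of them except the $j$th. Distinguishing a common intersection of size $0$ from one of size $1$ requires $\Omega_p(D^{1/4})$ bits.

### B. Key Lemmas

Lemmas 1–3 serve the upper bound, and Lemmas 4–6 serve the lower bounds.

**Lemma 1.** If $\|\hat{\mathbf x}\|\le R$, the output of Algorithm 2 satisfies $\mathbb E\|\mathbf v-\nabla g(\hat{\mathbf x})\|_{(s)}\le\varepsilon\mu R/4$.

*Proof.* For $i\in U$ let $\mathbf e_i:=\nabla g_i(\hat{\mathbf x})-\mathbf u_0$. Since $\nabla g_i(\mathbf 0)=\nabla f_i(\mathbf 0)$, Assumptions 1 and 2 give $\|\mathbf e_i\|\le\Lambda$.

For real $x,y$ and $\mathbf e\in\mathbb R^n$,
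$$\mathbb E_\xi[\operatorname{sign}\sin(x+\xi)\cos(y+\xi)]=\tfrac2\pi\sin(x-y),\qquad\mathbb E[\boldsymbol\phi\sin\langle\boldsymbol\phi,\mathbf e\rangle]=\mathbf e\exp(-\|\mathbf e\|^2/2).$$
The first identity follows by expanding $\cos((x+\xi)-(x-y))$. The second is Gaussian integration by parts. Hence
$$\mathbb E[MZ_p\boldsymbol\phi_p\mid i_p=i]=\mathbf e_i\exp\big(-\|\mathbf e_i\|^2/(2M^2)\big).$$
Using $1-e^{-x}\le x$, we obtain
$$\|\mathbb E\mathbf v-\nabla g(\hat{\mathbf x})\|\le\frac{\Lambda^3}{2M^2}=\frac{\varepsilon\mu R}8 .$$

Let $\epsilon_p$ be independent random signs. We apply symmetrization, then the contraction principle [26] with $|Z_p|\le\pi/2$, and then (9):
$$\mathbb E\|\mathbf v-\mathbb E\mathbf v\|_{(s)}\le\frac{2M}d\,\mathbb E\Big\|\sum_p\epsilon_pZ_p\boldsymbol\phi_p\Big\|_{(s)}\le\frac{\pi M}{\sqrt d}\,\mathbb E\|\boldsymbol\phi\|_{(s)}\le8M\sqrt{\frac{s\ln(en/s)}d}\le\frac{\varepsilon\mu R}8 .$$
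Adding the two bounds proves the lemma. ∎

**Lemma 2.** $\mathbb EF(P^T)\le-\Delta+\frac34\varepsilon\mu R^2$.

*Proof.* Let $P^0$ be the point mass at $\mathbf 0$ and $P^{t+1}:=(1-\gamma_t)P^t+\gamma_t\delta_{\mathbf y^t}$. This recursion produces the distribution $P^T$ of Algorithm 1.

Let $\mathbf x^t$ be the mean of $P^t$. Then $\|\mathbf x^t\|\le R$, $\|\hat{\mathbf x}^t\|\le R$ and $\|\mathbf x^t-\hat{\mathbf x}^t\|\le R/T$. By Lemma 1 and the smoothness of $g$, the error $E_t:=\|\mathbf v^t-\nabla g(\mathbf x^t)\|_{(s)}$ satisfies
$$\mathbb EE_t\le\bar E:=\varepsilon\mu R/4+\kappa_*\mu R/T .$$

Define
$$G_t(\mathbf y):=h(\mathbf y)+\tfrac\mu2\|\mathbf y\|^2+g(\mathbf x^t)+\langle\nabla g(\mathbf x^t),\mathbf y-\mathbf x^t\rangle .$$
The smoothness of $g$ and $\|\mathbf y^t-\mathbf x^t\|\le2R$ give
$$F(P^{t+1})\le(1-\gamma_t)F(P^t)+\gamma_tG_t(\mathbf y^t)+2\kappa_*\mu R^2\gamma_t^2 .$$
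By the choice of $\mathbf y^t$ and the convexity of $g$,
$$G_t(\mathbf y^t)\le G_t(\mathbf w^*)+\langle\nabla g(\mathbf x^t)-\mathbf v^t,\mathbf y^t-\mathbf w^*\rangle\le-\Delta+2RE_t .$$

Put $a_t:=\mathbb EF(P^t)+\Delta-2R\bar E$. The last two displays imply
$$(t+1)(t+2)a_{t+1}\le t(t+1)a_t+8\kappa_*\mu R^2 .$$
Summing over $t$ gives $a_T\le8\kappa_*\mu R^2/T$. Therefore
$$\mathbb EF(P^T)+\Delta\le\tfrac12\varepsilon\mu R^2+10\kappa_*\mu R^2/T\le\tfrac34\varepsilon\mu R^2 .\qquad∎$$

**Lemma 3.** For every distribution $P$ on $\Omega_R$, rule (6) gives $\|\tilde{\mathbf z}\|\le2R$ and
$$\mathbb Ef(\tilde{\mathbf z})-f(\mathbf 0)\le\alpha^*F(P).$$

*Proof.* Write $\alpha=\alpha^*$, so that $qa+b=\alpha\le1$. When $\rho=0$, omit all terms containing $b$. The norm bound follows from $qa\le1$, $\|\tilde{\mathbf y}_0\|\le R/\rho$ and $b/\rho\le\psi(\rho)/\rho\le1$.

For $\mathbf y\sim P$, let $\mathbf x:=\mathbb E\mathbf y$ and $\sigma^2:=\mathbb E\|\mathbf y-\mathbf x\|^2$. The vector
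$$\mathbf z^\circ:=a\sum_{j=1}^q\mathbf y_j+b\mathbf y_0$$
has mean $\alpha\mathbf x$ and total variance $v\sigma^2$, where $v:=qa^2+b^2$. We bound the three terms of (4) separately, using (7) and (8):
$$\mathbb Eh(\mathbf z^\circ)\le\alpha\,\mathbb Eh(\mathbf y),\qquad\mathbb E\|\mathbf z^\circ\|^2\le\alpha\|\mathbf x\|^2+v\sigma^2,\qquad\mathbb Eg(\mathbf z^\circ)\le\alpha g(\mathbf x)+\tfrac{(\kappa_*-1)\mu}2v\sigma^2 .$$
The first bound uses only convexity, which is why the excess curvature of node 1 is not charged. Since $\mathbb E\|\mathbf y\|^2=\|\mathbf x\|^2+\sigma^2$, we obtain
$$\mathbb Ef(\mathbf z^\circ)-f(\mathbf 0)\le\alpha F(P)+\tfrac\mu2(\kappa_*v-\alpha)\sigma^2.\tag{11}$$

Given $\mathbf y_0,\dots,\mathbf y_q$, the vector $\tilde{\mathbf z}$ has mean $\mathbf z^\circ$. Let $Y_l$ be the $l$th entry of $\mathbf y$ and $p_l:=\Pr[Y_l\ne0]$. By the independence of $\mathbf y_0$ and $\mathbf y_1$,
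$$\mathbb E\|\tilde{\mathbf y}_0-\mathbf y_0\|^2=\Big(\frac1\rho-1\Big)\sum_l(1-p_l)\,\mathbb EY_l^2\le\Big(\frac1\rho-1\Big)\sigma^2 .$$
The inequality holds because $(\mathbb EY_l)^2\le p_l\,\mathbb EY_l^2$ by the Cauchy–Schwarz inequality.

Apply (7) to $f$ conditionally on the samples and add (11):
$$\mathbb Ef(\tilde{\mathbf z})-f(\mathbf 0)\le\alpha F(P)+\frac\mu2\Big[\kappa_*v+\kappa b^2\Big(\frac1\rho-1\Big)-\alpha\Big]\sigma^2 .$$
Now $\kappa_*=1/\psi(1)$ and $\kappa_*+\kappa(1/\rho-1)=1/\psi(\rho)$. The bracket therefore equals
$$\frac{qa^2}{\psi(1)}+\frac{b^2}{\psi(\rho)}-\alpha=\frac{\alpha^2}{\Psi(r)}-\alpha\le0 .\qquad∎$$

We turn to the lower bounds. Replacing each $f_i(\mathbf w)$ by $t^2f_i(\mathbf w/t)$ preserves $\mu_i$ and $\ell_i$, multiplies $R$ and $\zeta$ by $t$, and multiplies all gains by $t^2$. We may thus take $R=\sqrt s$. Put
$$\eta:=\frac{\varepsilon^2}{25\kappa^3},\qquad J:=\lceil3\kappa/\eta\rceil,\qquad\beta:=J^{-2}.$$
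A *design* is a family $\mathcal S$ of $s$-subsets of $[n]$ whose pairwise intersections have size at most $\beta s$. A set $S\in\mathcal S$ is *heavy* for $\mathbf w$ if $|S\cap\operatorname{supp}\mathbf w|>\eta s$.

**Lemma 4.** If $n/s\ge(e/\beta)^2$, there is a design of size at least $(n/s)^{\max\{1,\beta s\}/2}$. In any design, a vector with at most $2\kappa s$ nonzero entries has fewer than $J$ heavy sets.

*Proof.* Let $t:=\lfloor\beta s\rfloor+1\le s$ and choose sets greedily. Each chosen set excludes at most $\binom st\binom{n-t}{s-t}$ of the $\binom ns$ candidates. The number of chosen sets is therefore at least
$$\binom nt\Big/\binom st^2\ge\Big(\frac{\beta n}{es}\Big)^t\ge(n/s)^{t/2}.$$
For the second claim, $J$ heavy sets would cover at least $J\eta s-J^2\beta s/2\ge3\kappa s-s/2>2\kappa s$ elements of the support. ∎

Fix a design $\mathcal S$. Given subfamilies $\mathcal S_1,\dots,\mathcal S_m\subseteq\mathcal S$, define
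$$f_i(\mathbf w):=-\mu\langle\mathbf 1,\mathbf w\rangle+\frac{\mu_i}2\|\mathbf w\|^2+\frac{\ell_i-\mu_i}2\operatorname{dist}(\mathbf w,K_i)^2,\tag{12}$$
where $K_i$ is the convex hull of $\{\mathbf 0\}\cup\{\mathbf 1_S:S\in\mathcal S_i\}$. In the *quadratic variant*, $\mathcal S$ consists of $\lfloor n/s\rfloor$ disjoint sets and $K_i$ is the linear span of the same vectors. The *type* of $S\in\mathcal S$ is $A(S):=\{i:S\in\mathcal S_i\}$.

**Lemma 5.** Let $k\le\kappa s$ and $\Delta_0:=\mu s/2$. In both variants the following hold.

(a) The instance (12) is admissible with $\zeta=0$, and $-f(\mathbf w)\le r\Delta_0$ for every $k$-sparse $\mathbf w$.

(b) If some set has type $V$, then $\Delta=\Delta_0$.

(c) If $\mathbf w$ is $k$-sparse and every heavy set $S$ has $\omega(A(S))\le\theta$, then $-f(\mathbf w)\le(\Psi(r)+\varepsilon)\Delta_0$.

*Proof.* The function $\frac12\operatorname{dist}(\cdot,K_i)^2$ is convex and $1$-smooth. Its gradient at $\mathbf w$ is $\mathbf w$ minus the projection of $\mathbf w$ onto $K_i$. This gives Assumption 1, together with $f_i(\mathbf 0)=0$ and $\nabla f_i(\mathbf 0)=-\mu\mathbf 1$.

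Dropping the distance terms gives
$$-f(\mathbf w)/\mu\le\langle\mathbf 1,\mathbf w\rangle-\tfrac12\|\mathbf w\|^2\le\tfrac12\|\mathbf w\|_0.\tag{13}$$
Hence $\Delta\le\Delta_0$, and (1) yields $\|\mathbf w^*\|\le\sqrt s$. This proves (a). If $A(S)=V$, then $f(\mathbf 1_S)=-\Delta_0$, which proves (b).

For (c) we may assume $f(\mathbf w)\le0$. Then (13) gives $\|\mathbf w\|\le2\sqrt k\le2\sqrt{\kappa s}$. Put
$$Q_i:=\|\mathbf w\|^2-\operatorname{dist}(\mathbf w,K_i)^2=\max_{\mathbf y\in K_i}\big(2\langle\mathbf w,\mathbf y\rangle-\|\mathbf y\|^2\big).$$
Then
$$-f(\mathbf w)/\mu=\langle\mathbf 1,\mathbf w\rangle-\frac\kappa2\|\mathbf w\|^2+\frac12\sum_i\omega(\{i\})\,Q_i.\tag{14}$$

For a heavy set $S$, let $S^\circ$ be the part of $S$ that lies in no other heavy set. The sets $S^\circ$ are disjoint, and $|S\setminus S^\circ|\le J\beta s\le\eta s$ by Lemma 4. We claim that
$$Q_i\le\sum_{S\in\mathcal S_i\text{ heavy}}\frac{\mathbf w(S^\circ)^2}s+\frac{\varepsilon s}\kappa.\tag{15}$$

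In the first variant, write $\mathbf y=\sum_{S\in\mathcal S_i}\lambda_S\mathbf 1_S$ with $\lambda_S\ge0$ and $\sum_S\lambda_S\le1$. By the Cauchy–Schwarz inequality, $\mathbf w(S)\le\sqrt{\eta s}\|\mathbf w\|$ if $S$ is not heavy. Likewise $\mathbf w(S\setminus S^\circ)\le\sqrt{\eta s}\|\mathbf w\|$ if $S$ is heavy. Every entry of $\mathbf y$ on $S^\circ$ is at least $\lambda_S$. With sums over the heavy sets in $\mathcal S_i$, we get
$$\langle\mathbf w,\mathbf y\rangle\le\sum\lambda_S\mathbf w(S^\circ)+2s\sqrt{\eta\kappa},\qquad\|\mathbf y\|^2\ge s\sum\lambda_S^2-\eta s .$$
Since $2\lambda x-s\lambda^2\le x^2/s$ and $4\sqrt{\eta\kappa}+\eta\le5\sqrt{\eta\kappa}=\varepsilon/\kappa$, this gives (15).

In the quadratic variant, $S^\circ=S$ and $Q_i=\sum_{S\in\mathcal S_i}\mathbf w(S)^2/s$. The sets that are not heavy contribute at most $\eta\|\mathbf w\|^2\le4\eta\kappa s\le\varepsilon s/\kappa$. So (15) holds again.

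By (15), $\omega(V)\le\kappa$ and the hypothesis on the types,
$$\sum_i\omega(\{i\})\,Q_i\le\frac\theta s\sum_{S\text{ heavy}}\mathbf w(S^\circ)^2+\varepsilon s .$$

Partition $\operatorname{supp}\mathbf w$ into the nonempty sets $S^\circ\cap\operatorname{supp}\mathbf w$ and singletons. A block $B$ has size $\rho_Bs$ with $0<\rho_B\le1$, and $\sum_B\rho_B\le r$. The squared norm of $\mathbf w$ on $B$ is at least $\mathbf w(B)^2/(\rho_Bs)$. Hence (14) gives
$$-\frac{f(\mathbf w)}\mu\le\sum_B\Big[\mathbf w(B)-\frac{\mathbf w(B)^2}{2s}\Big(\frac\kappa{\rho_B}-\theta\Big)\Big]+\frac{\varepsilon s}2\le\frac s2\Big[\sum_B\psi(\rho_B)+\varepsilon\Big].$$

It remains to bound $\sum_B\psi(\rho_B)$. Suppose two of the numbers $\rho_B$ lie in $(0,1)$. Move mass from the smaller to the larger until one of them reaches $0$ or $1$. By convexity, this does not decrease the sum. After repeating this step, at most one number is fractional. Thus $\sum_B\psi(\rho_B)\le\Psi(\sum_B\rho_B)\le\Psi(r)$. ∎

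The last lemma concerns the following problem, $\mathrm{GAP}_N$. The input is a list of $N$ types $A_1,\dots,A_N\subseteq V$, and node $i$ sees $A_p\cap H_i$ for every $p$. A type is *covered* if it is contained in some $H_i$. The nodes must reject if all types are covered, and accept if some type equals $V$. The error probability must be at most $1/3$ in each case.

**Lemma 6.** Suppose that no $H_i$ equals $V$. For $N\ge N_0(m)$, the problem $\mathrm{GAP}_N$ requires at least $N^{16^{-m}}$ bits. Without replication, it requires $\Omega(N/m)$ bits.

*Proof.* The second statement is Fact 1. For the first, take a protocol of cost $C$, stopped after $C$ bits on inputs outside the promise. Let it begin by permuting the list with shared coins. Its acceptance probability $\pi(\mathbf n)$ then depends only on the vector $\mathbf n=(n_B)_{B\subseteq V}$ that counts the entries of each type.

For nonempty $A\subseteq V$, let $\boldsymbol\tau_A$ have entry $(-1)^{|A\setminus B|}$ at each $B\subseteq A$, and $0$ elsewhere. Then
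$$\sum_{B'\supseteq B}(\boldsymbol\tau_A)_{B'}=0\qquad\text{for every }B\subsetneq A.\tag{16}$$
In particular, the entries of $\boldsymbol\tau_A$ sum to zero.

*Part 1: one step.* Let $A$ be uncovered. Then $|A|\ge2$, because $i\in H_i$. Suppose that $n_B\ge D+1$ for all $B\subsetneq A$, where $D\ge D_0(m)$. We show that
$$\gamma:=|\pi(\mathbf n+\boldsymbol\tau_A)-\pi(\mathbf n)|\le c_1\sqrt C\,D^{-1/8},\qquad c_1=c_1(m).\tag{17}$$

Take an instance of Fact 2 whose sets and players are indexed by $A$. View it as a list of $D$ types contained in $A$, one for each element of $[D]$. Let $\mathbf c$ be its count vector. The players must determine $b:=c_A\in\{0,1\}$.

For each $B\subsetneq A$, a player in $A\setminus B$ can count the types that contain $B$, and announces this number. Put $\mathbf c':=\mathbf c-b\boldsymbol\tau_A$. This vector is supported on the proper subsets of $A$. By (16), its sums $\sum_{B'\supseteq B}c'_{B'}$ are exactly the announced numbers. These equations form a triangular system, so $\mathbf c'$ is now public.

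The entries of $\mathbf c'$ are at most $D+1$, so $\mathbf n-\mathbf c'$ is nonnegative. The players append a public list with count vector $\mathbf n-\mathbf c'$. The combined list has length $N$ and count vector $\mathbf n+b\boldsymbol\tau_A$.

Each node $i$ is simulated by a player in $A\setminus H_i$. Such a player exists because $A$ is uncovered, and sees everything that node $i$ sees. The simulation accepts with probability $\pi(\mathbf n+b\boldsymbol\tau_A)$. If $\gamma>0$, then $O(\gamma^{-2})$ independent runs determine $b$ with error at most $1/3$. Fact 2 gives
$$O(C\gamma^{-2})+2^m\lceil\log_2(D+1)\rceil=\Omega_m(D^{1/4}),$$
which proves (17).

*Part 2: a path from rejection to acceptance.* Put $L:=\lfloor N^{16^{-m}}\rfloor$ and $L_t:=L^{16^{m-t}}$ for $0\le t\le m$. Thus $L_0\le N$ and $L_{t-1}=L_t^{16}$.

Order the nonempty subsets of $V$ as follows: first the covered ones by increasing size, then the uncovered ones by increasing size. Subsets of covered sets are covered, so every set comes after its nonempty proper subsets. Start from the count vector of $N$ empty types. For each $A$ in this order, add $\boldsymbol\tau_A$ to the vector $L_{|A|}$ times.

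For nonempty $B$, the entry $n_B$ is zero until $B$ is processed, and it equals $L_{|B|}$ immediately afterwards. The entry $n_\emptyset$ starts at $N\ge L_0$. For $B\ne V$, all later changes of $n_B$ come from strict supersets. They total at most $2^mL_{|B|+1}\le L_{|B|}/4$ when $N$ is large. All vectors on the path are therefore valid count vectors.

While an uncovered set $A$ of size $t$ is processed, $n_B\ge\frac34L_{t-1}$ for all $B\subsetneq A$. So (17) applies with $D=\lceil L_{t-1}/2\rceil$. Each of the $L_t$ steps changes $\pi$ by at most $2c_1\sqrt C\,L_t^{-2}$. Together they change it by at most $2c_1\sqrt C/L$.

After the covered sets have been processed, all types are covered, so $\pi\le1/3$. At the end, $n_V=L\ge1$, so $\pi\ge2/3$. Hence
$$\tfrac13\le2^{m+1}c_1\sqrt C/L .$$
Thus $C=\Omega_m(L^2)$, which exceeds $N^{16^{-m}}$ for large $N$. ∎

### C. Proof of Theorem 1

The final rounding is unbiased and has total variance at most $\varepsilon R^2/(4\kappa)$. By (7), it raises the expected loss by at most $\varepsilon\mu R^2/8$. Lemmas 2 and 3 then give
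$$\mathbb Ef(\mathbf z)-f(\mathbf 0)\le\alpha^*\,\mathbb EF(P^T)+\tfrac18\varepsilon\mu R^2\le-\alpha^*\Delta+\varepsilon\mu R^2 .$$

Each iteration uses $d$ bits in Algorithm 2. By (10) with $k=s$ and $Q=T$, it uses $O(s\log(eTn/s))$ further bits for $\hat{\mathbf y}^t$. Since $\|\tilde{\mathbf z}\|\le2R$, the bound (10) with $Q=2\sqrt{\kappa/\varepsilon}+1$ shows that $\mathbf z$ takes $O(k\log(e\kappa n/(\varepsilon s)))$ bits. Substituting (5) and $k\le2\kappa_*s$ gives the stated cost. ∎

### D. Proof of Theorem 2

Since $\alpha^*<1$, we have $\alpha^*=\Psi(r)$. From $\Psi(r)\ge r/\kappa$ we get $r<\kappa$. From $\Psi(r)\ge1/\kappa_*$ we get $\kappa_*>1$, so no $H_i$ equals $V$.

Suppose that a protocol of cost $C$ returns an $(\alpha^*+4\varepsilon,\varepsilon)$-solution. Take the design of Lemma 4, and let $N:=|\mathcal S|$. We use the protocol to solve $\mathrm{GAP}_N$.

An input assigns a type to each $S\in\mathcal S$, and so defines the losses (12). Node $i$ can form $f_j$ for every $j\in H_i$. The nodes run the protocol and obtain $\mathbf z$. One node lists the heavy sets of $\mathbf z$, of which there are fewer than $J$. Each node $i$ then reports which listed sets belong to $\mathcal S_i$. The nodes accept if some listed set has an uncovered type.

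If all types are covered, they never accept. Suppose instead that some type equals $V$. By Lemma 5(b), $\Delta=\Delta_0=\mu R^2/2$, so
$$\mathbb E[-f(\mathbf z)]\ge(\alpha^*+2\varepsilon)\Delta_0 .$$
By Lemma 5(a), $-f(\mathbf z)\le\kappa\Delta_0$ always. Hence $-f(\mathbf z)>(\alpha^*+\varepsilon)\Delta_0$ with probability at least $\varepsilon/\kappa$. On this event, Lemma 5(c) yields a heavy set with $\omega(A(S))>\theta$. Its type is uncovered, so the nodes accept.

Repeating the procedure $\lceil2\kappa/\varepsilon\rceil$ times solves $\mathrm{GAP}_N$ with
$$O\Big(\frac\kappa\varepsilon\big(C+J(\log N+m)\big)\Big)\tag{18}$$
bits. By Lemma 4, $N\ge(n/s)^{\beta s/2}$, and $N$ is as large as we wish once $n/s$ is large. Comparing (18) with Lemma 6 gives $C\ge N^{16^{-m}/2}\ge(n/s)^{cs}$ for a suitable $c$.

For item 1, take $c\le\beta/8$, so that $m\le N^{1/4}$. Comparing (18) with the bound $\Omega(N/m)$ gives $C\ge N^{1/2}$ once $n/s$ exceeds a constant that depends only on $\kappa$ and $\varepsilon$.

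For item 2, use the quadratic variant of (12), for which $N=\lfloor n/s\rfloor$. The same reduction and the two bounds of Lemma 6 give the two claims. ∎

### E. Proof of Theorem 3

Take $R=\sqrt s$ and draw $S$ uniformly from the design of Lemma 4. Let
$$f_1(\mathbf w):=\frac{\mu_1}2\|\mathbf w\|^2,\qquad f_i(\mathbf w):=\frac{\mu_i}2\|\mathbf w\|^2-\frac{m\mu}{m-1}\,\mathbf w(S)\quad(i\ge2).$$
This instance is admissible, with $\mathbf w^*=\mathbf 1_S$ and $\Delta=\mu s/2$.

We have $-f(\mathbf z)\le\frac\mu2|S\cap\operatorname{supp}\mathbf z|$. A $(4\varepsilon,\varepsilon)$-solution therefore satisfies $\mathbb E|S\cap\operatorname{supp}\mathbf z|\ge2\varepsilon s$. Since $\eta\le\varepsilon$, the set $S$ is heavy for $\mathbf z$ with probability at least $\varepsilon$. Fix the coins so that this remains true.

The input of node 1 does not depend on $S$. If the cost is $C$, node 1 thus has at most $2^{C+1}$ possible outputs. Each has fewer than $J$ heavy sets, so $2^{C+1}J\ge\varepsilon|\mathcal S|$. By Lemma 4, $C\ge cs\log(n/s)$ for large $n/s$. ∎
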